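# Instance-Optimal Public-Coin Proofs for Label-Invariant Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier with samples from an unknown distribution $D$ over $[N]$ wants to check, with the help of an untrusted prover, that $D$ is close to a label-invariant property. Herman [RANDOM 2024] gave a public-coin protocol for this task with $\widetilde O(N^{2/3})$ samples and communication.

We characterize the cost of the task on each individual distribution. Our main result is a doubly-efficient 2-message public-coin protocol whose cost is governed by an explicit function $\Phi$ of the sorted probabilities of $D$, which the verifier need not know. For every $D$, we prove a lower bound of $\Omega(\Phi)$ against public-coin protocols with any number of rounds. The savings can be polynomial: a power law of exponent $a\in(1/2,1)$ costs $\widetilde\Theta(N^{2a/(2a+1)})$.

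We also determine the worst-case cost up to a constant factor. For a proximity gap $N^{-1/20}\le\rho\le1/5$, it is $\Theta\big((N/(\rho^2\log N))^{2/3}\big)$. In particular, for constant $\rho$, every label-invariant property can be verified with $o(N^{2/3})$ samples and bits.

## 1 Introduction

Entropy, support size and distance from uniformity are *label-invariant*: they depend only on the multiset of probabilities of a distribution. Estimating such quantities over a domain $[N]$ can require $\Omega(N/\log N)$ samples [VV11]. In the model of Chiesa and Gur [CG18], a verifier tries to do better by interacting with a prover that knows more about the distribution but may lie.

In a *public-coin* protocol the verifier sends only random bits, and its samples play no part in the conversation. Herman [Her24] gave such a protocol for label-invariant properties with $\widetilde O(N^{2/3})$ samples and communication. The lower bounds of [CG18] give only $\widetilde\Omega(\sqrt N)$ for the larger of these two resources, and the gap is recorded as open in [DDTZ26]. Moreover, Herman's protocol spends the same resources on every input. We ask:

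*How much does public-coin verification cost on a given distribution, and can one protocol achieve that cost on all distributions?*

### 1.1 This Work: Instance-Optimal Public-Coin Protocols

Write $D_1\ge D_2\ge\cdots$ for the sorted probabilities of $D$, padded with zeros. Let $T_D(k)=\sum_{i>k}D_i^2$ be the collision probability that remains when the $k$ heaviest elements are removed.

**Definition 1.1.** For integers $1\le k\le M$, put $V_k=\max\{T_D(k),1/M\}$ and
$$\Phi_M(D)=\min_{1\le k\le M}\ \max\Big\{M\sqrt{V_k},\ \big(M^2kV_k\big)^{1/3}\Big\}.$$
The *effective support size* $M_\eta(D)$ is the least $M\ge1$ with $\sum_{i>M}D_i\le\eta$. Set $\Phi(D,\eta)=\Phi_{M_\eta(D)}(D)$.

One always has $\sqrt M\le\Phi_M(D)\le M^{2/3}$. Below, $\widetilde O$ hides powers of $\log(N/\rho)$. The *cost* of a protocol is the least integer $m\ge1$ that bounds both the verifier's samples and the bits exchanged.

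**Theorem 1.2 (Main result).** *Every label-invariant property $\mathcal P$ has a 2-message public-coin protocol with the following guarantees. The parties receive $N$, parameters $0\le\varepsilon_c<\varepsilon_f\le1$, and sample access to $D$ over $[N]$. Let $\rho=\varepsilon_f-\varepsilon_c$.*

- *Completeness: if $D$ is $\varepsilon_c$-close to $\mathcal P$, the honest prover is accepted with probability at least $0.9$.*
- *Soundness: if $D$ is $\varepsilon_f$-far from $\mathcal P$, every prover is rejected with probability at least $0.9$.*
- *Efficiency: in an honest execution, with probability at least $0.9$, the communication and the verifier's samples and time are*
$$\widetilde O\big(\Phi(D,\rho/10)\,\rho^{-2}+\rho^{-4}\big),$$
*and the prover's samples and time are $\widetilde O\big(M_{\rho/10}(D)\,\rho^{-2}+\rho^{-6}\big)$.*

All running times exclude one final step that uses no samples. That step estimates the distance from $\mathcal P$ of an explicit histogram with $\widetilde O(1/\rho)$ distinct values, and is the reason that [HR22, Her24] assume an approximate decision procedure. The bounds on samples and communication need no assumption on $\mathcal P$ beyond label-invariance.

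The quantity $\Phi$ is necessary on every distribution.

**Theorem 1.3 (Lower bound for every instance).** *Let $D$ be any distribution over $[N]$ and let $\rho\in(0,1)$. Suppose a public-coin protocol, with any number of rounds, accepts every relabeling of $D$ and rejects every distribution that is $\rho$-far from all these relabelings. Then its cost is $\Omega(\Phi(D,\rho))$, with an absolute implied constant.*

A verifier can abort when it exceeds a budget, so this also bounds protocols whose cost adapts to the input. In the worst case our bounds match up to a constant factor.

**Theorem 1.4 (The worst-case cost).** *Let $N^{-1/20}\le\rho\le1/5$ and $m^*=\big(N/(\rho^2\log N)\big)^{2/3}$.*

1. *Every label-invariant property has a 2-message public-coin protocol for gap $\rho$ with $O(m^*)$ samples and $O(m^*\log N)$ bits. It also has one of cost $O(m^*\log^{1/3}N)$.*
2. *Every label-invariant property has a 4-message public-coin protocol for gap $\rho$ of cost $O(m^*)$.*
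3. *For some $\varepsilon_c$, every public-coin protocol that separates distance at most $\varepsilon_c$ from the uniform distribution from distance at least $\varepsilon_c+\rho$ has cost $\Omega(m^*)$.*

*In items 1 and 2 the verifier runs in time $\widetilde O(m^*)$, and the prover uses $O(N/\rho^2)$ samples and $\widetilde O(N/\rho^2)$ time.*

**Power laws.** Let $D_i\propto i^{-a}$ on $[N]$, with $a\in[0,1)$ and $\rho$ fixed. The effective support size is $\Theta(N)$. If $a<1/2$, then $V_k=\Theta(1/N)$ and the optimal cost is $\widetilde\Theta(\sqrt N)$. If $a>1/2$, then $V_k=\Theta(k^{1-2a}N^{2a-2})$, and balancing the two terms of $\Phi$ gives $\widetilde\Theta(N^{2a/(2a+1)})$. Thus every exponent between $1/2$ and $2/3$ occurs.

**Comparison with Herman [Her24].** Since $\Phi(D,\eta)\le N^{2/3}$, Theorem 1.2 recovers the bounds of [Her24, Theorem 1.1] with the same number of messages. It replaces the domain size by the effective support size for both parties, and lowers the verifier's cost further according to the shape of $D$. For constant $\rho$, Theorem 1.4 gives cost $o(N^{2/3})$ on all inputs, already with two messages, and identifies the best possible cost.

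**Comparison with testing and with secret coins.** For constant $\rho$, the optimal public-coin cost is the $2/3$ power of the $\Theta(N/\log N)$ samples needed without a prover. With secret coins, cost $\widetilde O(\sqrt N)$ always suffices [HR22, HR23]. By Theorem 1.3, secret coins give a polynomial advantage already on power laws with $1/2<a<1$.

**Remaining gaps.** Theorems 1.2 and 1.3 differ by logarithmic factors, by powers of $1/\rho$, and by the constant multiplying $\rho$ inside $\Phi$. The last kind of slack also appears in instance-optimal identity testing [VV17]. We do not know whether two messages suffice in item 2 of Theorem 1.4.

### 1.2 Further Related Works

Instance-dependent bounds without a prover are known for identity testing [VV17] and closeness testing [DK16, LCS19]. The $\ell_2$ norm of the light elements plays a role in the latter as well. Recent work on verification studies the prover's sample complexity [HR25], stronger oracles [BBCS26] and privacy [DDTZ26].

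We borrow several ideas. Checking claimed probabilities through two moments comes from [Her24], following [BC17]. We use Horvitz–Thompson weights [HT52] and the standard Poisson estimator for squared distance (see [CDVV14]). Lemma 5.1 is a dyadic form of Stechkin's inequality. Our lower bound adapts the auxiliary-receiver telescoping argument of Wen and Gohari [WG24] from relative entropy to Hellinger distance, and uses an inequality of Carlen, Lieb and Loss [CLL06].

## 2 Technical Overview

**Where $\Phi$ comes from.** To certify $M$ probabilities within $\ell_1$ error $\sigma$, it suffices to certify squared $\ell_2$ error $\sigma^2/M$. Collisions estimate this error, but heavy elements make the estimate noisy. Suppose the verifier restricts attention to a public random $f$-fraction of the domain, and the prover names those of the $k$ heaviest elements that lie in it. This takes about $fk$ words. With $s$ samples, the remaining variance is about $V_k/(fs^2)$. Taking $fk=s$ and $f\le1$ gives the two terms of $\Phi$.

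**The communication phase.** The prover must also tag some lighter elements with their probabilities, and it cannot afford to tag all of them. It therefore tags each element at a public sampling rate that grows with the element's probability.

**Verifying the prover's message.** The prover sees the coins before it chooses its tags and omissions, so the tagged set may be biased. We design a score that splits into two terms. The first is a sum of nonnegative penalties for wrong tags and omissions. The second is a small noise term that does not depend on the prover's message. A small score therefore certifies the tags without a union bound over messages.

**The worst case.** A distribution cannot place constant mass on each of $\log N$ scales. Consequently $kT_D(k)=O(1/\log^2N)$ for a random dyadic $k$. Two extra messages let the prover discard heavy elements at one bit per hash bucket instead of naming them.

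**The lower bound.** We perturb the light probabilities without changing their expectations, and let the cheating prover act as if no perturbation had occurred. A hybrid argument bounds the verifier's advantage by a sum over domain elements. Each summand is then charged to the information that the transcript carries about that element.

## 3 Preliminaries

Distances between distributions are in total variation, denoted $\Delta_{SD}$. A property is *label-invariant* if it is closed under permutations of $[N]$. We write $z_+=\max\{z,0\}$.

**Definition 3.1 (Public-coin protocol [CG18]).** The verifier's messages are fresh uniformly random strings, and all messages are self-delimiting. After the interaction, the verifier draws its samples and decides. The protocol *accepts* $D$ if the honest prover convinces the verifier with probability at least $2/3$. It *rejects* $D$ if no prover does so with probability above $1/3$.

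For a nonnegative vector $v$, we write $v(x)$ for its entry at $x$, $v_i$ for its $i$-th largest entry, and $v^\downarrow$ for its sorted version. Let $n_v(t)=|\{x:v(x)>t\}|$, so that $n_v(t)\le\|v\|_1/t$. The *excess* of $v$ over $v'$ is
$$\operatorname{ex}(v,v')=\sum_i(v_i-v_i')_+=\int_0^\infty\big(n_v(t)-n_{v'}(t)\big)_+dt .$$
Sorting does not increase $\ell_2$ distances. Also, $\sqrt{T_v(k)}$ is the $\ell_2$ distance from $v$ to the $k$-sparse vectors, so it is 1-Lipschitz in $v$.

A *subdistribution* is a nonnegative vector $D$ with $\|D\|_1\le1$. It satisfies $T_D(k)\le D_{k+1}\le1/k$. A *sample of rate $n$* consists of independent counts $X_x\sim\mathrm{Poi}(nD(x))$, and its *empirical vector* is $\widetilde D=X/n$. For a distribution, it is obtained from $\mathrm{Poi}(n)$ ordinary samples. Aborting when the total number of samples exceeds twice its mean adds negligible error in our applications.

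**Lemma 3.2.** *An empirical vector of rate $n$ satisfies $\mathbb E\|\widetilde D-D\|_2^2\le1/n$. If $nt\ge1$, then $\mathbb E\int_t^\infty|n_{\widetilde D}-n_D|=O(1/\sqrt{nt})$.*

*Proof.* The first bound follows from $\operatorname{Var}\widetilde D(x)=D(x)/n$. The integral is at most $\sum_x|(\widetilde D(x)-t)_+-(D(x)-t)_+|$. At most $2/t$ elements have $D(x)\ge t/2$, and by Cauchy–Schwarz they contribute at most $\sqrt{2/(nt)}$ in expectation. Each other element contributes at most $2(\widetilde D(x)-D(x))^2/t$. □

**Lemma 3.3.** *We have $\sqrt M\le\Phi_M(D)\le M^{2/3}$. If $M'\le2M$, then $\Phi_{M'}(D)\le2\Phi_M(D)$.*

*Proof.* The first statement follows from $V_k\ge1/M=V_M$. For the second, let $k$ attain $\Phi_M$. If $k\le M'$, replacing $M$ by $M'$ multiplies $M^2V_k=\max\{M^2T_D(k),M\}$ by at most 4. Otherwise $\Phi_{M'}\le k^{2/3}\le(Mk)^{1/3}\le\Phi_M$. □

## 4 Public Coin Protocol for a Verified Histogram

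A tuple $(\sigma,M,k,V,s)$, with $\sigma\in(0,1/2]$ and positive integers $M,k,s$, is *admissible* if
$$s\le k\le M,\qquad 1/M\le V\le1/k,\qquad s\ge M\sqrt V/\sigma^2 .$$
For such a tuple, define
$$\gamma=\frac{\sigma^2}{M},\qquad \delta=\frac\sigma M,\qquad\theta=\sqrt{\frac Vk},\qquad c=\frac{V}{\gamma^2}\Big(\frac k{s^2}+\frac{\ln^2M}{s}\Big).$$

**Theorem 4.1.** *There is an absolute constant $C\ge1$ such that every admissible tuple has a 2-message public-coin protocol with the following guarantees, for every subdistribution $D$ over $[N]$. The verifier draws a sample of rate $s$, the prover draws one of rate $M/\sigma^2$, and they exchange $O(c)$ words of $O(\log(NM))$ bits. Their running times are nearly linear in $s+c$ and $M/\sigma^2$, respectively. The prover's message contains a sorted vector $Q$ with at most $\min\{M,N\}$ nonzero entries and $O(\sigma^{-1}\log M)$ distinct values.*

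- ***Completeness.*** *If $T_D(k)\le V$ and the prover is honest, then with probability at least $0.99$ the verifier accepts and $\sum_{i\le M}|Q_i-D_i|\le C\sigma$.*
- ***Soundness.*** *There is a set of good first messages, of probability at least $0.99$, that depends only on $D$ and the tuple. After a good first message, every reply with $\operatorname{ex}(Q,D)>C\sigma$ is rejected with probability at least $0.99$.*

**Sampling rates.** Let $r=\lceil\log_2N\rceil$. A seed of $2r$ bits defines pairwise independent values $u_x$, for $x\in[N]$, each uniform on $\{j2^{-r}:1\le j\le2^r\}$. For $t\ge0$, put $\bar t=\min\{t,\theta\}$, and let $g(t)$ be the least power of two that is at least
$$\max\big\{2^{-r},\ \min\{1,\ c(\bar t+\bar t^{\,2}/V)\}\big\}.$$
Set $f=g(\theta)$, $t_1=\sigma^2f$ and $w_x(t)=\mathbf 1[u_x\le g(t)]/g(t)$. Then $\mathbb Ew_x(t)=1$ and $\mathbb Ew_x(t)^2=1/g(t)$.

**The score.** For a tag $\pi\ge0$ and a probability $p$, let
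$$\ell_t(\pi,p)=\begin{cases}p&\pi\le t,\\ t&\pi>t,\end{cases}\qquad a(\pi,p)=\begin{cases}p^2/2-\theta p&\pi\le\theta,\\ (\theta/\pi)(p-\pi)^2-\theta^2/2&\pi>\theta.\end{cases}$$
Given tags $\pi(x)$, define $H=\{x:\pi(x)>\theta,\ u_x\le f\}$ and
$$Y=\sum_{x:\,\pi(x)\le\theta}w_x(\theta)D(x)^2,$$
$$Z=\sum_x\Big[w_x(\theta)\,a(\pi(x),D(x))+\int_0^\theta w_x(t)\,\ell_t(\pi(x),D(x))\,dt\Big].$$
Each summand is a polynomial of degree at most two in $D(x)$. Replacing $D(x)$ by $X_x/s$ and $D(x)^2$ by $X_x(X_x-1)/s^2$ gives unbiased estimators $\widehat Y$ and $\widehat Z$. Let $A$ be a sufficiently large absolute constant.

> **Protocol 4.1.1: Histogram Certification**
>
> 1. **Verifier:** send the seed for $(u_x)$.
> 2. **Prover:** compute an empirical vector $\widetilde D$ of rate $1/\gamma$. Set $\pi(x)=\widetilde D(x)$ if $u_x\le g(\widetilde D(x))$, and $\pi(x)=0$ otherwise. Group the $M$ largest entries of $\widetilde D$ by the intervals $[(1+\sigma)^j,(1+\sigma)^{j+1})$, $j\in\mathbb Z$. Obtain $Q$ by lowering each positive entry to the minimum of its group. Send the nonzero tags, and the values of $Q$ with their multiplicities.
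> 3. **Verifier:** reject if the reply is malformed or exceeds $Ac$ words. Draw counts $X$ of rate $s$, and set
> $$\widehat n(t)=\begin{cases}\sum_xw_x(t)\mathbf 1[\pi(x)>t]&t\le t_1,\\ n_{X/s}(t)&t>t_1.\end{cases}$$
> Accept if and only if all four tests pass:
>    - (T1) $|H|\le Afk$ and $\sum_{x\in H}\pi(x)\le Af$.
>    - (T2) $\widehat Y\le AV$.
>    - (T3) $\widehat Z\le A\gamma$.
>    - (T4) $\int_{2\delta}^\infty(n_Q(t)-\widehat n(t))_+dt\le A\sigma$.

Tags and entries of $Q$ are sent as integer multiples of $\gamma$. An element that is neither tagged nor sampled contributes nothing to the tests, and $g$ has $O(\log N)$ steps. This gives the running times. All thresholds have constant-factor slack, so $O(\log(NM))$ bits of precision suffice.

Two claims serve both halves of the analysis.

**Claim 4.2.** *Let $J=\int_0^\theta g(t)^{-1/2}dt$. Then:*

1. *$1/M\le\theta\le1/s$ and $\gamma\le V\le\theta$.*
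2. *$1/(fs^2)\le\gamma^2/V\le\gamma$ and $st_1\ge\sigma^{-2}$. In particular, $t_1\ge2\delta$.*
3. *$J^2=O(s\gamma^2)$.*
4. *$\int_{2\delta}^{t_1}(t\,g(t))^{-1/2}dt=O(\sigma)$.*

*Proof.* Item 1 follows directly from admissibility.

For item 2, note that $f\ge\min\{1,c/k\}$ and that both terms of the minimum are at least $V/(\gamma s)^2$. It follows also that $fs\ge V/(\gamma^2s)\ge M/(\sigma^4s)\ge\sigma^{-4}$.

For item 3,
$$J\le\theta+\int_0^V\frac{dt}{\sqrt{ct}}+\int_V^\theta\sqrt{\frac Vc}\,\frac{dt}t\le\theta+\sqrt{V/c}\,(2+\ln M).$$
Here $\theta^2\le V/s\le s\gamma^2$ and $V\ln^2M/c\le s\gamma^2$.

For item 4, admissibility gives $M\ge\sigma^{-4}$ and $c\ge\sigma^{-4}\ln^2M$. Since $g(t)\ge\min\{f,ct\}$, the integral is at most $2\sqrt{t_1/f}+\ln(1/\delta)/\sqrt c=O(\sigma)$. □

Define the penalty $e(\pi,p)=a(\pi,p)+\int_0^\theta\min\{p,t\}dt$. The integral equals $\theta^2/2-(\theta-p)_+^2/2$. Hence
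$$e(\pi,p)=\tfrac12(p-\theta)_+^2\ \text{ if }\pi\le\theta,\qquad e(\pi,p)\ge\frac\theta{2\pi}(p-\pi)^2\ \text{ if }\pi>\theta.\tag{1}$$
The second bound uses $(\theta-p)_+\le(\theta/\pi)|\pi-p|$. We can now write $Z=\Gamma+\zeta$, where
$$\Gamma=\sum_x\Big[w_x(\theta)\,e(\pi(x),D(x))+\int_0^\theta w_x(t)\big(\ell_t(\pi(x),D(x))-\min\{D(x),t\}\big)dt\Big],$$
$$\zeta=\sum_x\int_0^\theta\big(w_x(t)-w_x(\theta)\big)\min\{D(x),t\}\,dt .$$
Every term of $\Gamma$ is nonnegative, and $\zeta$ does not depend on the tags. The following quantities do not depend on the tags either:
$$\Lambda_x=\theta w_x(\theta)+\int_0^\theta w_x(t)dt,\qquad\Lambda=\frac1s\sum_xD(x)\Lambda_x^2 .$$

**Claim 4.3.** *Over the seed, $\mathbb E\zeta=0$, $\mathbb E\zeta^2=O(\gamma^2)$ and $\mathbb E\Lambda=O(\gamma^2)$.*

*Proof.* Minkowski's inequality and $g\le f$ give $(\mathbb E\Lambda_x^2)^{1/2}\le\theta/\sqrt f+J\le2J$. Thus $\mathbb E\Lambda\le4J^2/s$. The summands of $\zeta$ are pairwise independent, have mean zero, and are at most $\min\{D(x),\theta\}\Lambda_x$ in absolute value. So $\mathbb E\zeta^2\le4J^2\theta\le4J^2/s$. Apply Claim 4.2(3). □

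Appendix A shows that, for every seed and all tags, the variances over the verifier's sample satisfy
$$\operatorname{Var}\widehat Y=O\big(\gamma Y+\gamma^{1/2}Y^{3/2}\big),\tag{2}$$
$$\operatorname{Var}\widehat Z=O\Big(\gamma^2\Big(\frac YV+\frac{|H|}{fk}\Big)+\gamma\Gamma+\gamma^{1/2}\Gamma^{3/2}+\Lambda\Big).\tag{3}$$

### 4.1 Protocol 4.1.1 is Complete

**Claim 4.4.** *Suppose $T_D(k)\le V$ and the prover is honest. Then the expected number of nonzero tags is $O(c)$, the expected value of the integral in (T4) is $O(\sigma)$, and*
$$\mathbb E|H|\le6fk,\qquad\mathbb E\sum_{x\in H}\pi(x)\le f,\qquad\mathbb EY\le6V,\qquad\mathbb E\Gamma\le\gamma.$$

*Proof.* If $w_x(t)\ne0$ and $\widetilde D(x)>t$, then $\pi(x)=\widetilde D(x)$, because $g$ is nondecreasing. Also $\pi\le\widetilde D$ everywhere. Therefore $H,Y,Z,\widehat n$ are unchanged if we replace $\pi$ by $\widetilde D$, which is independent of the seed.

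We have $\sum_x\min\{D(x),\theta\}^2\le k\theta^2+T_D(k)\le2V$ and $\mathbb E\|\widetilde D-D\|_2^2\le\gamma\le V$. Both $\min\{\widetilde D(x),\theta\}$ and $D(x)\mathbf 1[\widetilde D(x)\le\theta]$ are at most $\min\{D(x),\theta\}+|\widetilde D(x)-D(x)|$. So each has expected sum of squares at most $6V$. This gives $\mathbb E|H|\le6fV/\theta^2=6fk$ and $\mathbb EY\le6V$. It also bounds the expected number of tags by $\mathbb E\sum_xg(\widetilde D(x))\le1+14c$. The bound on $\sum_H\pi(x)$ follows from $\mathbb E\|\widetilde D\|_1\le1$.

Direct integration gives
$$a(\pi,p)+\int_0^\theta\ell_t(\pi,p)dt=\begin{cases}(p-\pi)^2/2&\pi\le\theta,\\(\theta/\pi)(p-\pi)^2&\pi>\theta.\end{cases}$$
Hence $\mathbb E\Gamma=\mathbb EZ\le\mathbb E\|\widetilde D-D\|_2^2\le\gamma$.

Finally, $n_Q\le n_{\widetilde D}$. For $t\le t_1$, pairwise independence gives $\mathbb E|\widehat n(t)-n_{\widetilde D}(t)|\le(t\,g(t))^{-1/2}$, and Claim 4.2(4) applies. Above $t_1$, apply Lemma 3.2 to the empirical vectors of both parties. Both have rate at least $s$, and $st_1\ge\sigma^{-2}$. □

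By Markov's inequality, with probability at least $0.995$ the quantities in Claims 4.3 and 4.4 are all at most a constant times their bounds, $\|\widetilde D\|_1=O(1)$, and $\|\widetilde D-D\|_2^2=O(\gamma)$. For any seed and tags obeying these bounds, (2) and (3) are $O(V^2)$ and $O(\gamma^2)$. By Chebyshev's inequality, for $A$ large enough, (T2) and (T3) add at most $0.005$ to the failure probability.

On this event $Q$ has $O(\sigma^{-1}\log M)=O(c)$ distinct values, and
$$\sum_{i\le M}|Q_i-D_i|\le\sigma\|\widetilde D\|_1+\sqrt M\,\|\widetilde D-D\|_2=O(\sigma).$$
This proves completeness and fixes $A$.

### 4.2 Protocol 4.1.1 is Sound

Let $n^*(t)=\sum_xw_x(t)\mathbf 1[D(x)>t-\delta]$. For $t\ge2\delta$, it has mean $n_D(t-\delta)$ and variance at most $2/(t\,g(t))$. Call the seed *good* if
$$|\zeta|\le A_1\gamma,\qquad\Lambda\le A_1\gamma^2,\qquad\int_{2\delta}^{t_1}|n^*(t)-n_D(t-\delta)|\,dt\le A_1\sigma.$$
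By Claims 4.2 and 4.3, this has probability at least $0.99$ for a large constant $A_1$. Fix a good seed and any reply that passes (T1).

**Claim 4.5.** *There is a constant $A_2$ such that, if $\Gamma>A_2\gamma$, the verifier rejects with probability at least $0.99$.*

*Proof.* Suppose $Y/V$ exceeds a large constant. Since $\gamma\le V$, (2) and Chebyshev's inequality give $\widehat Y\ge Y/2>AV$ with probability at least $0.99$.

Otherwise (3) is $O(\gamma^2+\gamma\Gamma+\gamma^{1/2}\Gamma^{3/2})=O(\Gamma^2/\sqrt{A_2})$. For large $A_2$, with probability at least $0.99$ we have $\widehat Z\ge\Gamma/2-A_1\gamma>A\gamma$. □

**Claim 4.6.** *If $\Gamma\le A_2\gamma$, then $\int_{2\delta}^{t_1}(\widehat n(t)-n^*(t))_+dt=O(\sigma)$.*

*Proof.* For $t\le\theta$ we use
$$\mathbf 1[\pi>t]-\mathbf 1[p>t-\delta]\le\frac{\ell_t(\pi,p)-\min\{p,t\}}\delta .$$
Indeed, the right side is nonnegative, and it equals $(t-p)/\delta\ge1$ when the left side is 1. So these $t$ contribute at most $\Gamma/\delta=O(\sigma)$.

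For $t>\theta$, the integrand is at most $f^{-1}|\{x\in H:D(x)\le t<\pi(x)\}|$. By Cauchy–Schwarz, (1) and (T1), these $t$ contribute at most
$$\frac1f\sum_{x\in H}|\pi(x)-D(x)|\le\sqrt{2\Gamma}\,\Big(\sum_{x\in H}\frac{\pi(x)}{f\theta}\Big)^{1/2}=O\big(\sqrt{\gamma/\theta}\big)=O(\sigma).\qquad\square$$

By Claim 4.5 we may assume $\Gamma\le A_2\gamma$. By Lemma 3.2, with probability at least $0.99$ the sample satisfies $\int_{t_1}^\infty|\widehat n-n_D|=O(\sigma)$. Suppose this holds and (T4) passes. Then Claim 4.6 and the goodness of the seed give
$$\int_{2\delta}^\infty\big(n_Q(t)-n_D(t-\delta)\big)_+dt=O(\sigma).$$
Since $n_Q$ is nonincreasing and at most $M$,
$$\operatorname{ex}(Q,D)\le\delta M+\int_\delta^\infty\big(n_Q(t)-n_Q(t+\delta)\big)dt+O(\sigma)\le2\delta M+O(\sigma)=O(\sigma).$$
This completes the proof of Theorem 4.1. □

### 4.3 From a verified histogram to property verification

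Given a sorted vector $Q$ with at most $N$ nonzero entries, the *decision step* is as follows. Reject if $\|Q\|_1<1-\rho/5$. Otherwise estimate the distance of $Q/\|Q\|_1$ from $\mathcal P$ within $\rho/5$, and accept if the estimate is at most $(\varepsilon_c+\varepsilon_f)/2$.

**Lemma 4.7.** *Let $D$ be a distribution with $\operatorname{ex}(Q,D)\le\rho/40$. If $\|Q\|_1\ge1-\rho/5$, the decision step is correct for $D$.*

*Proof.* We have $\|Q-D^\downarrow\|_1=2\operatorname{ex}(Q,D)+1-\|Q\|_1\le\rho/4$. Normalizing $Q$ at most doubles this, so $\Delta_{SD}(Q/\|Q\|_1,D^\downarrow)\le\rho/4$. By label-invariance, the estimate is within $\rho/4+\rho/5<\rho/2$ of the distance of $D$ from $\mathcal P$. □

*Proof of Theorem 1.2.* Let $\sigma$ be the largest power of two below $\rho/(100C)$.

**Finding the parameters.** For $M=\sigma^{-4},2\sigma^{-4},4\sigma^{-4},\dots$, the prover computes an empirical vector $\widetilde D$ of rate $\Theta(M\sigma^{-2}\log N)$. It stops when $M\ge N$ or $\sum_{i\le M}\widetilde D_i\ge1-\rho/10-\sigma$. By Markov's inequality and a union bound, with probability at least $0.99$ every stage has $\|\widetilde D-D\|_2\le\sigma/\sqrt M$. In that case the final $M$ satisfies
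$$M\le\max\{\sigma^{-4},2M_{\rho/10}(D)\},\qquad\sum_{i\le M}D_i\ge1-\rho/10-2\sigma.$$

For each power of two $k\le M$, let $V_k'$ be $\min\{1/k,\,2T_{\widetilde D}(k)+2/M\}$ rounded up to a power of two. By the Lipschitz property, $V_k\le V_k'=O(V_k)$. Also $V_k'\le1/k$. The prover chooses powers of two $s\le k\le M$, with $s$ minimal, such that
$$s^3\ge M^2kV_k'/\sigma^4.\tag{4}$$
The choice $s=k=M$ satisfies (4). Every choice satisfying (4) makes $(\sigma,M,k,V_k',s)$ admissible, with $c\le s(1+\ln^2M)$.

Let $k^*$ attain $\Phi_M=\Phi_M(D)$. For a power of two $s\le M$, let $k$ be $\max\{s,k^*\}$ rounded up to a power of two. Then $M^2kV_k\le\max\{s\Phi_M^2,2\Phi_M^3\}$. So the minimal $s$ is $O(\min\{M,\Phi_M/\sigma^2\})$. By Lemma 3.3, this is $O(\Phi(D,\rho/10)\rho^{-2}+\rho^{-4})$.

**The protocol.** The verifier sends $R=\Theta(\log(N/\sigma))$ independent seeds. These do not depend on the parameters. The prover announces its tuple and answers every seed as in Protocol 4.1.1, using a single fresh empirical vector and hence a single $Q$.

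The verifier checks that the tuple consists of powers of two, is admissible, satisfies (4), and has $M\le2\max\{N,\sigma^{-4}\}$. It also rejects if $s$ exceeds the worst-case value $O(N^{2/3}\rho^{-2}+\rho^{-4})$ of the bound above. It then tests the $R$ replies on fresh samples. If a majority pass, it runs the decision step on $Q$. Otherwise it rejects.

**Completeness.** Suppose the parameter search succeeds. The expected fraction of failing replies is at most $0.01$, so a majority pass with probability at least $0.98$. With probability at least $0.99$ we also have $\operatorname{ex}(Q,D)\le C\sigma$ and $\|Q\|_1\ge1-\rho/10-(C+2)\sigma\ge1-\rho/5$. Lemma 4.7 applies.

**Soundness.** Only $O(\log^4(N/\sigma))$ tuples can be announced. By a Chernoff bound and a union bound, with probability at least $0.99$ each of them has at least $0.9R$ good seeds. Suppose so, and suppose $\operatorname{ex}(Q,D)>C\sigma$. A majority requires at least $0.4R$ passes on good seeds, whereas the expected number is at most $0.01R$. This has probability at most $1/40$. If instead $\operatorname{ex}(Q,D)\le C\sigma$, the decision step rejects every $\varepsilon_f$-far $D$. □

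## 5 Optimal Protocols for the Worst Case

**Lemma 5.1.** *Every distribution satisfies $\sum_{j\ge0}\sqrt{2^jT_D(2^j)}\le7$.*

*Proof.* We have $T_D(2^j)\le\sum_{l\ge j}2^lD_{2^l}^2$, so the $j$-th term is at most $\sum_{l\ge j}2^{(j+l)/2}D_{2^l}$. Summing over $j$ gives at most $(1-2^{-1/2})^{-1}\sum_l2^lD_{2^l}$. By monotonicity, the last sum is at most 2. □

We may assume that $N$ is large. Let $\sigma$ be a small constant multiple of $\rho$, and let $m$ be $(N/(\sigma^2\log N))^{2/3}$ rounded up to an even integer. Then $m=\Theta(m^*)$ and $N^{0.66}\le m\le N^{0.74}$.

In its first message, the verifier chooses $k$ uniformly from a fixed set of $\Theta(\log N)$ powers of two in $[N^{3/4},N^{4/5}]$. By Lemma 5.1 and Markov's inequality, there is a constant $B$ such that, with probability at least $0.99$,
$$T_D(k)\le V:=\frac B{k\log^2N}.$$
Note that $N^2V/\sigma^4=\Theta(m^3/k)$.

*Proof of Theorem 1.4, item 1.* For $s=m$ or $s=\lceil m\log^{1/3}N\rceil$, the tuple $(\sigma,N,k,V,s)$ is admissible and has $c=O(m^3/s^2)$. Run Protocol 4.1.1 and then the decision step. This uses $O(s)$ samples and $O(m^3s^{-2}\log N)$ bits. □

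For item 2, put $K=1024k$, $\varphi=m/(2K)$ and $\mu=1024\varphi=m/(2k)$.

> **Protocol 5.1.1: Discarding Heavy Buckets**
>
> 1. **Verifier:** send $k$ and a pairwise independent hash function $h:[N]\to[K]$.
> 2. **Prover:** compute $\widetilde D$ at rate $N/\sigma^2$, and let $E$ be the locations of its $k$ largest entries. Using $m$ bits, select exactly $m/2$ of the buckets $1,\dots,m$, all disjoint from $E$. Let $W\subseteq[N]$ be their union, and let $D'=D\mathbf 1_W/\mu$.
> 3. **Both:** run two copies of Protocol 4.1.1 in parallel, with accuracy $\sigma$.
>    - On $D'$, use $M'=\lceil\mu N\rceil$, $V'=V/\mu$ and $k'=s'=\lceil M'\sqrt{V'}/\sigma^2\rceil$. Call the claimed vector $Q'$.
>    - On $D$, use $M''=k''=\lceil N^{0.95}\rceil$, $V''=1/M''$ and $s''=\lceil(M''/\sigma^2)^{2/3}\rceil$. Call the claimed vector $Q''$.
>
>    The prover also sends $Q$, obtained by rounding all of $\widetilde D^\downarrow$ as in Protocol 4.1.1.
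> 4. **Verifier:** reject if either copy rejects, or if more than $\mu m/2$ points of a fresh sample of rate $m$ lie in $W$. With $t_*=1/M''$, set
> $$\widetilde n(t)=\begin{cases}\varphi^{-1}n_{Q'}(t/\mu)&t\le t_*,\\ n_{Q''}(t)&t>t_*.\end{cases}$$
> Reject if $\int_0^\infty(n_Q-\widetilde n)_+>A'\sigma$, for a large constant $A'$. Otherwise run the decision step on $Q$.

*Proof of Theorem 1.4, item 2.*

**Complexity.** We have $s'=\Theta(\mu m)=o(M')$, $V'M'\ge VN\ge1$ and $V'k'=O(Vm)=o(1)$. So the first tuple is admissible. The second is admissible because $M''\ge\sigma^{-4}$.

A sample of rate $n$ from $D'$ is the restriction to $W$ of a sample of rate $n/\mu$ from $D$. The verifier therefore needs $O(m)$ samples, and the prover needs $O(N/\sigma^2)$. The two copies and $Q$ use $\widetilde O(s'+s''+1/\sigma)$ bits, which is polynomially smaller than $m$.

**Every selection of buckets is representative.** Let $n_b(t)$ count the $x$ with $h(x)=b$ and $D(x)>t$. It has mean $n_D(t)/K$ and variance at most $1/(tK)$. For every selection of $m/2$ buckets,
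$$\int_0^{t_*}\big|\varphi^{-1}n_{D'}(t/\mu)-n_D(t)\big|\,dt\le\varphi^{-1}\sum_{b\le m}\int_0^{t_*}\Big|n_b(t)-\frac{n_D(t)}K\Big|\,dt.\tag{5}$$
The right side does not depend on the selection, and its expectation is at most $4\sqrt{Kt_*}=O(N^{-0.075})=o(\sigma)$. So it is at most $\sigma$ with probability $1-o(1)$. Assume this from now on.

**Soundness.** If $D(W)>\mu$, the verifier rejects with probability $1-o(1)$, because $\mu m\to\infty$. Otherwise $D'$ is a subdistribution, and it is fixed before the seeds of step 3 are drawn. Except with probability $0.04$, either a copy rejects or both $\operatorname{ex}(Q',D')$ and $\operatorname{ex}(Q'',D)$ are at most $C\sigma$.

In the latter case, (5) and $\mu/\varphi=1024$ give $\int(\widetilde n-n_D)_+=O(\sigma)$. Passing the integral test then implies $\operatorname{ex}(Q,D)=O(\sigma)$. For $\sigma/\rho$ small enough, the decision step rejects every $\varepsilon_f$-far $D$.

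**Completeness.** Suppose $T_D(k)\le V$. Since $\sigma^2/N=o(V)$, with probability $1-o(1)$
$$\|D\mathbf 1_{[N]\setminus E}\|_2\le\sqrt{T_D(k)}+2\|\widetilde D-D\|_2\le\sqrt{2V}.$$
Each element falls in the first $m$ buckets with probability $2\varphi$. Four applications of Markov's inequality show that, except with probability $1/64$, at least $m/2$ of these buckets avoid $E$, and
$$D(W)\le\mu/4,\qquad|W|\le\mu N,\qquad\|D\mathbf 1_W\|_2^2\le\mu V.$$
The test on the mass of $W$ then passes with probability $1-o(1)$, and the completeness guarantee of Theorem 4.1 applies to both copies.

The support of $D'$ has size at most $M'$, and $n_D(t)\le M''$ for $t>t_*$. Together with (5), this gives $\int|\widetilde n-n_D|=O(\sigma)$ with probability at least $0.98$. Also $\|Q-D^\downarrow\|_1=O(\sigma)$ with probability at least $0.99$. So the integral test passes and Lemma 4.7 applies. The total error is below $0.1$. □

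## 6 Lower Bounds for Any Number of Rounds

Write $d_H^2(P,P')=\sum_j(\sqrt{P(j)}-\sqrt{P'(j)})^2$. Recall that $d_H$ is a metric, that $\Delta_{SD}\le d_H$, and that $d_H^2$ is jointly convex. For a channel $K$ and an input distribution $\nu$, let $\nu K$ be the output distribution. We use the Donsker–Varadhan inequality
$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^F.\tag{6}$$

### 6.1 Reducing to a single element

**Lemma 6.1.** *Let $\Pi,\lambda_1,\dots,\lambda_n$ be discrete random variables with any joint distribution. Let $K_0,K_1$ be channels into $\{0,1,2,\dots\}$ that output $0$ with probability at least $15/16$ on every input. Given $(\Pi,\lambda)$, draw $X_x^b\sim K_b(\cdot\mid\lambda_x)$ independently.*

*Let $R\subseteq[n]$ be an independent uniformly random subset, let $\nu_x$ be the law of $\lambda_x$ given $(\Pi,R,\lambda_R)$, and let $\psi(\nu)=d_H^2(\nu K_0,\nu K_1)$. Then*
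$$d_H^2\big((\Pi,X^0),(\Pi,X^1)\big)\le4\,\mathbb E\sum_{x\notin R}\psi(\nu_x).$$

*Proof.* Define an auxiliary channel $K_*$. On input $i$, it outputs $(b,j)$ with probability $4K_b(j\mid i)$, for $b\in\{0,1\}$ and $j\ge1$. With the remaining probability, which is at least $1/2$, it outputs $0$.

If $P(0),P'(0)\ge1/2$, then
$$\big(\sqrt{P(0)}-\sqrt{P'(0)}\big)^2\le\big(\sqrt{1-P(0)}-\sqrt{1-P'(0)}\big)^2\le\sum_{j\ge1}\big(\sqrt{P(j)}-\sqrt{P'(j)}\big)^2.$$
Hence $2d_H^2(\nu K_b,\nu'K_b)\le d_H^2(\nu K_*,\nu'K_*)$ for all $\nu,\nu',b$. The triangle inequality, applied through $\nu K_1$ or through $\nu'K_0$, now gives
$$d_H^2(\nu K_0,\nu'K_1)-d_H^2(\nu K_*,\nu'K_*)\le2\min\{\psi(\nu),\psi(\nu')\}.\tag{7}$$

Draw $X_x^*\sim K_*(\cdot\mid\lambda_x)$ independently. Let $\Delta_x$ be the value of $d_H^2$ between the laws of $(\Pi,X^b_{\le x},X^*_{>x})$ for $b=0$ and $b=1$. Then $\Delta_0=0$, and we must bound $\Delta_n$.

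Fix $x$. Let $U^b=(\Pi,X^b_{<x},X^*_{>x})$ have law $P_b$, and let $\nu^{b,u}$ be the law of $\lambda_x$ given $U^b=u$. Using $d_H^2(P,P')=2-2\sum\sqrt{PP'}$ and then (7),
$$\begin{aligned}\Delta_x-\Delta_{x-1}&=\sum_u\sqrt{P_0(u)P_1(u)}\,\Big[d_H^2(\nu^{0,u}K_0,\nu^{1,u}K_1)-d_H^2(\nu^{0,u}K_*,\nu^{1,u}K_*)\Big]\\&\le\sum_{b\in\{0,1\}}\sum_uP_b(u)\,\psi(\nu^{b,u}).\end{aligned}$$

All three channels output $0$ with probability at least $1/2$. So $U^b$ can be generated from $(\Pi,R\setminus\{x\},\lambda_{R\setminus\{x\}})$: output $0$ outside $R$, and double the probabilities of all nonzero outputs inside $R$. By convexity of $\psi$, each of the two sums over $u$ is at most
$$\mathbb E[\psi(\nu_x)\mid x\notin R]=2\,\mathbb E\big[\mathbf 1[x\notin R]\,\psi(\nu_x)\big].$$
Summing over $x$ proves the lemma. □

**Lemma 6.2 (Entropy form of [CLL06]).** *Let $\lambda$ be a uniformly random bijection from an $n$-element set onto a set $I$, and let $U_I$ be uniform on $I$. If $\nu_x$ is the law of $\lambda_x$ given $\Pi$, then $\mathbb E\sum_x\mathrm{KL}(\nu_x\|U_I)$ is at most twice the mutual information of $\lambda$ and $\Pi$.*

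*Proof.* Theorem 1.1 of [CLL06], in its form (1.4), states that $\mathbb E\prod_xF_x(\lambda_x)\le\prod_x(\mathbb EF_x(\lambda_x)^2)^{1/2}$ for nonnegative functions $F_x$. Fix $\Pi$ and take $F_x=\sqrt{n\nu_x}$, so that the right side is 1. Applying (6) to $\sum_x\ln F_x(\lambda_x)$ shows that $\frac12\sum_x\mathrm{KL}(\nu_x\|U_I)$ is at most the divergence of the posterior of $\lambda$ from its prior. Average over $\Pi$. □

### 6.2 Perturbing the light elements

Let $D$ be sorted, let $L\subseteq[N]$ be nonempty, and let $q>0$ and $\varepsilon\in(0,1]$. Assume that one of the following holds:

- (a) $\varepsilon=1$ and $D_i\le q$ for all $i\in L$.
- (b) $D_i=q/2$ for all $i\in L$.

Define a random vector $\xi$ with mean $D$. For $i\notin L$, let $\xi(i)=D_i$. For $i\in L$, let $\xi(i)=(1-\varepsilon)D_i+\varepsilon qB_i$, with independent $B_i\sim\mathrm{Bernoulli}(D_i/q)$.

**Proposition 6.3.** *There are absolute constants $\eta>0$ and $m_0$ with the following property. Suppose that $m\ge m_0$, $\min L>32m$, $2mq\le1$, and*
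$$\varepsilon^4m^3q^2\le\eta\cdot\min\{1,\ k(T_D(k)+q)\}\quad\text{for all integers }k\ge m.\tag{8}$$
*Let $\mathcal F$ be a label-invariant set that contains $\xi/\|\xi\|_1$ with probability at least $0.9$. Then no public-coin protocol of cost at most $m$ accepts all relabelings of $D$ and rejects all of $\mathcal F$.*

Put $s=2m$, $\tau=sq\le1$ and $v_i=sD_i$. For $i>32m$, let $K_0(\cdot\mid i)=\mathrm{Poi}(v_i)$, and let $K_1(\cdot\mid i)$ be the mixture $\mathrm{Poi}(s\xi(i))$. Both have mean $v_i\le1/16$, so they satisfy the hypothesis of Lemma 6.1.

**Claim 6.4.** *For a distribution $\nu$ on the indices above $32m$, let $\alpha=\sum_i\nu(i)v_i^2$ and $\beta=\tau\sum_{i\in L}\nu(i)v_i$. With $0/0=0$,*
$$\psi(\nu)=O\Big(\varepsilon^4\Big(\tau\beta+\frac{\beta^2}{\alpha+\beta}\Big)\Big).$$

*Proof.* If $\beta=0$, the two output laws coincide, so assume $\beta>0$. Let $p_j(v)=e^{-v}v^j/j!$, with $p_j=0$ for $j<0$, and put $j'=(j-2)_+$. Since $p_j''=p_{j-2}-2p_{j-1}+p_j$, we have $|p_j''|\le4\tau^{j'}/j'!$ on $[0,\tau]$. For $i\in L$, the variable $s\xi(i)$ lies in $[0,\tau]$, has mean $v_i$, and has variance at most $\varepsilon^2v_i\tau$. By Taylor's theorem,
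$$|\nu K_1(j)-\nu K_0(j)|\le2\varepsilon^2\beta\,\tau^{j'}/j'!.$$

The $j$-th term of $\psi(\nu)$ is at most the square of this difference divided by $S_j=\nu K_0(j)+\nu K_1(j)$. We have $S_0\ge1$ and $S_2\ge\alpha/(2e)$. Using $K_1$ in case (a) and $K_0$ in case (b), we also have
$$S_j\ge\frac\beta\tau\cdot\frac{(\tau/2)^{j-1}}{e\,j!}\qquad(j\ge1).$$
So the term $j=2$ is $O(\varepsilon^4\beta^2/(\alpha+\beta))$. The terms $j=0,1$ are $O(\varepsilon^4\tau\beta)$, using $\beta\le\tau^2$. The terms $j\ge3$ sum to
$$O\Big(\varepsilon^4\beta\sum_{j\ge3}\frac{\tau^{j-2}\,2^jj^2}{(j-2)!}\Big)=O(\varepsilon^4\tau\beta).\qquad\square$$

*Proof of Proposition 6.3.* Suppose such a protocol exists. Let $\lambda$ be a uniformly random permutation of $[N]$ that fixes $1,\dots,32m$. Let $\Pi$ be the honest transcript on the distribution $x\mapsto D_{\lambda_x}$, and draw $\xi$ independently. Consider the counts
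$$X_x^0\sim\mathrm{Poi}(sD_{\lambda_x}),\qquad X_x^1\sim\mathrm{Poi}(s\,\xi(\lambda_x)).$$
We show that $(\Pi,X^0)$ and $(\Pi,X^1)$ are close. The first $32m$ counts have the same law in both cases and are independent of everything else. We apply Lemma 6.1 to the other positions.

**The information in the transcript.** Condition on $(R,\lambda_R)$. The restriction of $\lambda$ to the remaining positions is a uniform bijection onto a set $I$. Put $n=|I|$ and $\kappa_x=\mathrm{KL}(\nu_x\|U_I)$. The verifier's coins are independent of $\lambda$, and for fixed coins there are at most $2^m$ transcripts. So Lemma 6.2 gives
$$\mathbb E\Big[\sum_{x\notin R}\kappa_x\ \Big|\ R,\lambda_R\Big]\le2m.\tag{9}$$

Let $\alpha_x,\beta_x$ be the quantities of Claim 6.4 for $\nu_x$. Since $\sum_x\nu_x(i)\le1$ for each $i$, we have $\sum_x\beta_x\le s\tau$. By (8), the terms $\varepsilon^4\tau\beta_x$ therefore sum to at most $8\eta$. It also follows that $\sum_x\psi(\nu_x)=O(m)$ always.

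The set $I$ is a uniformly random subset of $\{32m+1,\dots,N\}$. Call it *typical* if $|I\cap[j]|\ge j/4$ for all $128m\le j\le N$. By Hoeffding's inequality, this fails with probability at most $\sum_{j\ge128m}e^{-j/32}=O(e^{-4m})$. We claim that for typical $I$,
$$\varepsilon^4\frac{\beta_x^2}{\alpha_x+\beta_x}=O\Big(\eta\Big(\frac1n+\frac{\kappa_x}m\Big)\Big).\tag{10}$$

**An upper bound on $\beta_x$.** Apply (6) to $F(i)=\mathbf 1[i\in L]\,v_i/\tau\in[0,1]$, using $e^F\le1+2F$. This gives
$$\beta_x\le\tau^2\Big(\kappa_x+\frac2{qn}\Big).$$
If $\kappa_x>1/(qn)$, the left side of (10) is at most $3\varepsilon^4\tau^2\kappa_x\le12\eta\kappa_x/m$, by (8). We may therefore assume $\beta_x\le3s^2q/n$.

**A lower bound on $\alpha_x$.** Let $k=\max\{128m,\lceil8n\kappa_x\rceil\}$. We show that $\alpha_x\ge s^2T_D(k)/(8n)$. This is trivial if $T_D(k)=0$.

Otherwise $k<N$ and $v_k>0$. The sequence $G(i)=\min\{v_i^2,v_k^2\}$ is a nonnegative combination of the indicators of the sets $[j]$ with $k\le j\le N$. So typicality gives
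$$\sum_{i\in I}G(i)\ge\tfrac14\sum_{i\le N}G(i)=\tfrac14\big(kv_k^2+s^2T_D(k)\big).$$
Apply (6) to $F=-G/v_k^2\in[-1,0]$, using $e^F\le1+F/2$. We obtain
$$\alpha_x\ge\mathbb E_{\nu_x}G\ge\frac{kv_k^2+s^2T_D(k)}{8n}-v_k^2\kappa_x\ge\frac{s^2T_D(k)}{8n}.$$

The function $\beta^2/(\alpha+\beta)$ increases in $\beta$ and decreases in $\alpha$. The two bounds and (8) therefore show that the left side of (10) is
$$O\Big(\frac{\varepsilon^4m^2q^2}{n\,(T_D(k)+q)}\Big)=O\Big(\frac{\eta k}{nm}\Big).$$
This proves (10). Summing over $x$ and using (9), Lemma 6.1 yields
$$d_H^2\big((\Pi,X^0),(\Pi,X^1)\big)=O(\eta+me^{-4m}).$$
For suitable $\eta$ and $m_0$, the total variation distance is at most $0.1$.

**The contradiction.** Given a transcript and counts, list the counted points in random order and give the first $m$ to the verifier. In both experiments the total count has mean $2m$ and variance at most $2m+s^2q\le4m$. So it falls below $m$ with probability at most $4/m$. Otherwise the verifier receives i.i.d. samples, from $x\mapsto D_{\lambda_x}$ in the first experiment and from $D^*(x)=\xi(\lambda_x)/\|\xi\|_1$ in the second.

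The first experiment accepts with probability at least $2/3-4/m$. In the second, condition on the vector $(\xi(\lambda_x))_x$. The transcript is then produced by a legal prover for $D^*$: it draws $\lambda$ from its conditional law and simulates the honest prover on $x\mapsto D_{\lambda_x}$. Since $D^*\in\mathcal F$ with probability at least $0.9$, the second experiment accepts with probability at most $1/3+0.1+4/m$. For large $m_0$, the two acceptance probabilities differ by more than $0.1$, a contradiction. □

### 6.3 Deriving the lower bounds

*Proof of Theorem 1.3.* Costs are at least 1, so we may assume that $\Phi(D,\rho)$ exceeds a large constant. Let $M=M_\rho(D)-1$ and $\Phi=\Phi_M(D)$. By Lemma 3.3, $\Phi(D,\rho)/2\le\Phi\le M^{2/3}$.

Let $\mathcal F$ be the set of distributions with support size at most $M$. Since $\sum_{i>M}D_i>\rho$, each of them is $\rho$-far from every relabeling of $D$.

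Use case (a), with $q=4/M$ and $L=\{i\in[N]:i>M/2\}$. The number of $i\in L$ with $\xi(i)\ne0$ has mean and variance at most $M/4$. So $\xi/\|\xi\|_1\in\mathcal F$ with probability at least $1-4/M$.

Let $m=\lfloor\eta_1\Phi\rfloor$, for a small constant $\eta_1$. Then $\min L>32m$, $2mq\le1$ and $m^3q^2\le16\eta_1^3$. For $m\le k\le M$, the definition of $\Phi$ gives
$$M^2kV_k\ge\min\{k\Phi^2,\Phi^3\}\ge m^3/\eta_1^2,$$
so $m^3q^2\le16\eta_1^2\,k(T_D(k)+q)$. For $k>M$ we have $kq>1$. Thus (8) holds, and Proposition 6.3 applies. □

*Proof of Theorem 1.4, item 3.* Let $n_0=\lfloor N/\log^2N\rfloor$. Set $D_i=z/i$ for $i\le n_0$. Let $L$ be the next $\lfloor N/2\rfloor$ indices, and set $D_i=1/N$ on $L$. All other entries are zero. Normalization gives $z=\Theta(1/\log N)$, so $D$ is sorted for large $N$.

Use case (b), with $q=2/N$ and $\varepsilon=5\rho$. Then $\xi(i)=(1\pm\varepsilon)/N$ on $L$. Writing $U$ for the uniform distribution,
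$$\|\xi-U\|_1=\|D-U\|_1+\varepsilon|L|/N.$$
With probability at least $0.9$, normalizing $\xi$ moves it by $O(\varepsilon/\sqrt N)$ in $\ell_1$. In that case its distance from $U$ is at least $\varepsilon_c+\rho$, where $\varepsilon_c=\Delta_{SD}(D,U)$. Let $\mathcal F$ consist of all distributions at least this far from $U$.

For $k\le n_0/2$ we have $kT_D(k)\ge k^2D_{2k}^2=z^2/4$. For $k>n_0/2$ we have $kq\ge n_0/N$. Hence $k(T_D(k)+q)=\Omega(1/\log^2N)$ for all $k$. So (8) holds when $m$ is a small enough constant multiple of $(N/(\rho^2\log N))^{2/3}$. The other hypotheses of Proposition 6.3 hold because $m\le N^{0.74}$. □

## A Variance of the Collision Statistics

**Proposition A.1.** *Bounds (2) and (3) hold for every subdistribution, every seed and all tags.*

*Proof.* For $X\sim\mathrm{Poi}(sp)$ and any real $z$, the unbiased estimator of $(p-z)^2$ is
$$\frac{X(X-1)}{s^2}-\frac{2zX}s+z^2=\frac{(X-sp)^2-X}{s^2}+\frac{2(p-z)(X-sp)}s+(p-z)^2 .$$
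The two random terms on the right are uncorrelated, and the variance is
$$2p^2/s^2+4p(p-z)^2/s.\tag{11}$$
We write $p_x=D(x)$, and use $1/(fs^2)\le\gamma^2/V\le\gamma$ and $\theta\le1/s$ throughout.

**Elements with small tags.** Let $S=\{x:\pi(x)\le\theta,\ u_x\le f\}$, so that $\sum_Sp_x^2=fY$. By (11),
$$\operatorname{Var}\widehat Y=\frac{2Y}{fs^2}+\frac4{f^2s}\sum_{x\in S}p_x^3.$$
The bound $\sum_Sp_x^3\le(fY)^{3/2}$ proves (2).

For (3), split the sum of cubes. Elements with $p_x\le2\theta$ contribute at most $2fY/s$. By (1), every other $x\in S$ has $e(\pi(x),p_x)\ge p_x^2/8$, so these elements contribute at most $(8f\Gamma)^{3/2}$. Therefore
$$\operatorname{Var}\widehat Y=O\big(\gamma^2Y/V+\gamma^{1/2}\Gamma^{3/2}\big).$$

**Elements with large tags.** For $x\in H$, let $d_x=(\theta/\pi(x))(p_x-\pi(x))^2$, and let $\widehat d_x$ be its unbiased estimator. By (1), $\sum_Hd_x\le2f\Gamma$. Also $\theta p_x/\pi(x)\le\theta+\sqrt{d_x}$. So (11) and $\theta^2=V/k$ give
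$$\begin{aligned}\operatorname{Var}\Big(\frac1f\sum_{x\in H}\widehat d_x\Big)&\le\frac4{f^2}\sum_{x\in H}\Big(\frac{\theta^2+d_x}{s^2}+\frac{\theta d_x+d_x^{3/2}}s\Big)\\&=O\Big(\gamma^2\frac{|H|}{fk}+\gamma\Gamma+\gamma^{1/2}\Gamma^{3/2}\Big).\end{aligned}$$

**Linear terms.** Up to an additive constant,
$$\widehat Z=\frac12\widehat Y+\frac1f\sum_{x\in H}\widehat d_x+\sum_xb_x\frac{X_x}s,$$
with coefficients satisfying $|b_x|\le\Lambda_x$. The last sum has variance at most $\Lambda$. The variance of a sum of three terms is at most three times the sum of their variances, which proves (3). □
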